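# One Tree for Every Norm: Tight Bounds for Universal Tree-Sparse Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The $k$ largest coefficients of a signal form its best $k$-sparse approximation in every symmetric norm at once. Tree-sparse approximation has no such property, and existing tree-projection algorithms need the norm in advance. We ask how large a single subtree must be in order to compete with all subtrees of size $k$ in all norms.**

**For wavelet trees with $n$ nodes and $\log^2 n\le k\le n/3$, the worst-case answer is $k\ln\ln(n/k)+O(k)$. A subtree of this size loses nothing under any symmetric monotone loss, and we find it in $O(n\log n)$ time from the order of the magnitudes alone. The matching lower bound already holds for the $\ell_p$-norms. If each $\ell_p$-error may grow by a constant factor, the answer drops to $\Theta(k\sqrt{\log\log(n/k)})$, and we determine the trade-off between these two regimes up to constants. For arbitrary trees, the lossless answer is $k\log_2 k+O(k)$.**

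## I. Introduction

The large wavelet coefficients of a piecewise smooth signal tend to form a rooted subtree. Exploiting this fact in compression or compressive sensing [2] requires a *tree-projection*: given $x\in\mathbb R^n$, find a subtree $\Omega$ with $k$ nodes that makes $x-x_\Omega$ small.

Hegde, Indyk, and Schmidt [1] gave a fast algorithm that takes a norm parameter $p$ and returns $O(k)$ nodes whose $\ell_p$-error is within a constant factor of the optimum. They note that it even handles $p=\infty$. The support it returns, however, depends on $p$. For ordinary sparsity no such parameter is needed, since the $k$ largest coefficients are optimal for every $p$.

Can the parameter be removed for trees? Large $p$ favors a few large coefficients at the ends of long paths, while small $p$ favors many moderate coefficients that are cheap to reach. The obvious way to serve both is to keep the $k$ largest coefficients and all their ancestors. This takes $O(k\log(n/k))$ nodes [8], and we know of no better earlier bound without loss in error.

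We show that the overhead can be reduced exponentially, but not to a constant. Let $h\approx\min\{k,\log_d(n/k)\}$ be the effective height of a perfect $d$-ary tree (see Section II), and put $L=1+\ln h$. The worst-case sizes are as follows.

| Guarantee for a single subtree | Number of nodes | Theorems |
|---|---|---|
| No loss, for all symmetric losses or just all $\ell_p$ | $\Theta(kL)$, and $k\ln h+O(k)$ if $k\ge h\ln^2h$ | 1, 4 |
| Any fixed factor, all symmetric norms | $\Theta(kL)$ | 1, 5 |
| Factor $1+\varepsilon\le2$, all $p\in[1,\infty]$ | $\Theta\big(k\min\{L,\sqrt{L\ln(e/\varepsilon)}\}\big)$ | 3, 5 |
| No loss, arbitrary trees | $k\log_2k+O(k)$ | 2, 4 |

The first three upper bounds are attained in $O(n\log n)$ time. Our main algorithm applies the Lagrangian relaxation of [1] to the level sets of $|x|$, at a falling sequence of prices. At each price it buys a small quota of coefficients, and the costs add up to a harmonic sum.

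## II. Background

### A. Subtrees and losses

The coefficients of $x\in\mathbb R^n$ sit on the nodes of a rooted tree. A *subtree* is a set of nodes closed under taking ancestors, and a *$k$-subtree* has at most $k$ nodes. The vector $x_\Omega$ agrees with $x$ on $\Omega$ and is zero elsewhere.

A *symmetric loss* is a function $\Phi:\mathbb R^n\to\mathbb R$ that is invariant under permutations and sign changes and is nondecreasing in each magnitude. Examples are all symmetric norms, the $\ell_p$-quasinorms, and the Huber and truncated quadratic losses. A subtree $\Omega$ is *universal* for $x$ and $k$ if
$$\Phi(x-x_\Omega)\le\Phi(x-x_S)$$
for every $k$-subtree $S$ and every symmetric loss $\Phi$. No vector supported on $\Omega$ has smaller loss than $x_\Omega$, so it suffices to study supports.

Unless stated otherwise, the tree is a perfect $d$-ary tree with $H$ levels, $d\ge2$ is fixed, and $1\le k<n$. The *core* $\Omega_0$ consists of the first $H_0$ levels, where $H_0$ is maximal subject to $|\Omega_0|\le k$. We set
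$$h=\min\{k,H-H_0\},\qquad L=1+\ln h .$$
Note that $H-H_0=\log_d(n/k)+O(1)$.

Our algorithms discard all nodes below level $k$. These nodes lie in no $k$-subtree, so they appear in both residuals being compared. Every remaining root path has at most $h$ nodes outside the core. Runtimes count real arithmetic, including powers and logarithms, at unit cost.

### B. The Lagrangian relaxation

An *extension* of a subtree $\Omega$ is a set $A$, disjoint from $\Omega$, such that $\Omega\cup A$ is a subtree. For weights $w\ge0$, write $w(A)=\sum_{i\in A}w_i$. Given a price $\lambda>0$, define for $i\notin\Omega$
$$b_i=\max\Big\{0,\;w_i-\lambda+\sum_{j\text{ child of }i}b_j\Big\}.\tag{1}$$
Let $\operatorname{Ext}(\Omega,w,\lambda)$ be the largest extension on which $b$ is positive. This is the procedure FindTree of [1], which goes back to Donoho [3], applied below $\Omega$. By [1, Theorem 1], it takes $O(n)$ time and maximizes $w(A)-\lambda|A|$ over all extensions.

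**Lemma 1.** *The set $A=\operatorname{Ext}(\Omega,w,\lambda)$ has the following properties.*

*(a) $w(A\setminus A')\ge\lambda|A\setminus A'|$ for every extension $A'\subseteq A$.*

*(b) $w(S\setminus(\Omega\cup A))\le\lambda|S\setminus(\Omega\cup A)|$ for every subtree $S$.*

*(c) Increasing $w$ can only enlarge $A$.*

*Proof:* For (a), compare $A$ with $A'$. For (b), compare it with $A\cup(S\setminus\Omega)$. Part (c) holds because (1) is monotone in $w$. ∎

List an extension $D$ in preorder and regard the list as a cycle. A *window* of $D$ is a set of consecutive nodes on this cycle.

**Lemma 2.** *Let $D$ extend $\Omega\supseteq\Omega_0$. Every window $W$ of $D$ lies in an extension $\overline W\subseteq D$ with $|\overline W|\le|W|+h$.*

*Proof:* A window is an interval of the list, possibly together with a prefix. A prefix is already an extension. Since the descendants of a node are consecutive in preorder, any ancestor missing from the interval is an ancestor of the interval's first node. At most $h$ such ancestors lie outside $\Omega$. ∎

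### C. Earlier work

For one fixed $p$, exact tree-projection takes $O(nk)$ time [4]. The bicriterion guarantee of [1] has since been improved to a factor $1+\varepsilon$ with no extra nodes, in nearly linear time [5–7]. These results concern one norm at a time.

Simultaneous approximation in many norms has been studied in resource allocation and facility location [9–11]. Golovin et al. [11] observed that the $\ell_p$-norms can be cheaper to serve than all symmetric norms. A standard method is to take a union of solutions for a net of norms. For our problem it gives a constant factor with $O(k\log n)$ nodes for symmetric norms, and with $O(k\sqrt{\log n})$ nodes for $\ell_p$-norms.

The closest result for wavelets is due to Guha and Harb [12], who store $k\log^2n$ coefficients and lose a factor $O(\log n)$ for all $p$ at once. Their problem differs from ours: it has no tree constraint and measures error in the signal domain, whereas we measure it on the coefficients, as in [1].

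We use three familiar ideas: cutting a tree along a traversal (see, e.g., [13]), the harmonic analysis of greedy covering [14], and approximating a convex function by chords and tangents [15].

## III. Universal Tree Approximation

Sort the nodes by decreasing magnitude, breaking ties arbitrarily, and let $E_t$ be the set of the first $t$ nodes. Define the *deficiency* of a subtree $\Omega$ by
$$\Delta(\Omega)=\max_{t\ge0}\;\max_{k\text{-subtree }S}\big(|S\cap E_t|-|\Omega\cap E_t|\big).$$
It is an integer between $0$ and $k$.

If $\Delta(\Omega)=0$, then $\Omega$ is universal. Indeed, for every $\tau\ge0$ and every $k$-subtree $S$, the residual $x-x_\Omega$ has no more magnitudes above $\tau$ than $x-x_S$ has. Its sorted magnitudes are therefore no larger, entry by entry. We will drive the deficiency to zero without ever computing it.

### A. One sweep at a fixed price

Alg. 1 reveals the nodes in sorted order until it can buy $q$ of them at a cost of at most $1/\lambda$ nodes each.

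**Algorithm 1** (SWEEP)

```
1: function Sweep(Ω, λ, q)
2:     write A_t for Ext(Ω, indicator of E_t, λ)
3:     t ← first index with |A_t ∩ E_t| ≥ q
4:     if there is none then return Ω ∪ (the last A_t)
5:     D ← A_t \ A_{t−1},   g ← q − |A_{t−1} ∩ E_t|
6:     W ← shortest window of D containing g nodes of E_t
7:     return Ω ∪ A_{t−1} ∪ W ∪ (ancestors of W)
```

**Lemma 3.** *Let $\Omega\supseteq\Omega_0$ be a subtree, $\lambda>0$, and $q\ge1$ an integer. Given the sorted order,* SWEEP *returns in $O(n)$ time a subtree $\Omega'\supseteq\Omega$ with*
$$|\Omega'\setminus\Omega|\le q/\lambda+h,\qquad \Delta(\Omega')\le\max\{\lambda k,\;\Delta(\Omega)-q\}.$$

*Proof:* If the algorithm returns in line 4, Lemma 1(a) bounds the number of new nodes by $q/\lambda$, and Lemma 1(b) gives $\Delta(\Omega')\le\lambda k$. Otherwise $t\ge1$ and $g\ge0$, and $A_{t-1}\subseteq A_t$ by Lemma 1(c).

*Size.* Lemma 1(a) gives $|A_{t-1}|\le(q-g)/\lambda$. If $g=0$, the window is empty. Otherwise let $M=|D\cap E_t|\ge g$. Lemma 1(a) also gives $M\ge\lambda|D|$. Cut the cycle of $D$ into $M$ arcs, each containing one node of $E_t$. The average length of $g$ consecutive arcs is $g|D|/M\le g/\lambda$. Hence $|W|\le g/\lambda$, and Lemma 2 gives the size bound.

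*Deficiency.* Fix a $k$-subtree $S$ and an index $s$. If $s<t$, Lemma 1(b) for $A_{t-1}$ gives
$$|S\cap E_s|-|\Omega'\cap E_s|\le\big|(S\setminus(\Omega\cup A_{t-1}))\cap E_{t-1}\big|\le\lambda k .$$
If $s\ge t$, the sweep has added at least $q$ nodes of $E_t\subseteq E_s$. The same difference is then at most $\Delta(\Omega)-q$.

*Runtime.* Call a node positive if $b_i>0$. For every other node outside $\Omega$, store the second argument of the maximum in (1). Passing from $t-1$ to $t$ raises one weight by $1$. This increase travels upward unchanged through positive nodes until it reaches $\Omega$ or a nonpositive node. In the latter case, it is either absorbed, or it makes that node positive and the excess travels on.

Each node becomes positive at most once. So there are $O(n)$ queries for the nearest nonpositive ancestor, which the union-find structure for static trees [16] answers in $O(n)$ total time. When a child of the current subtree becomes positive, a search through positive nodes updates $A_t$, and each node is added only once. Two pointers find $W$ in linear time. ∎

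### B. Lowering the price

Alg. 2 sets each quota so that the two terms in the deficiency bound balance.

**Algorithm 2** (UNIVERSALTREE)

```
1: function UniversalTree(x, k, γ)
2:     Ω ← Ω_0,   J ← ⌈ln h / ln(1+γ)⌉
3:     for j ← 1, …, J do
4:         λ_j ← (1+γ)^(−j)
5:         Ω ← Sweep(Ω, λ_j, ⌈γ λ_j k⌉)
6:     add the first ⌊k/h⌋ nodes outside Ω in sorted order
           (or all of them, if fewer), with their ancestors
7:     return Ω
```

**Theorem 1.** *With $\gamma=\max\{\sqrt{h/k},1/L\}$,* UNIVERSALTREE *runs in $O(n\log n)$ time and returns a universal subtree of size at most*
$$k\ln h+O\big(k+\sqrt{kh}\,\ln h\big).$$
*It accesses $x$ only through comparisons of magnitudes.*

*Proof:* Put $\lambda_0=1$. We claim that $\Delta(\Omega)\le\lambda_jk$ after $j$ sweeps. This holds for $j=0$, and Lemma 3 preserves it because $\lambda_{j-1}k-\gamma\lambda_jk=\lambda_jk$.

Since $\lambda_J\le1/h$, the deficiency before line 6 is at most $\lfloor k/h\rfloor$. For each $t$, line 6 either covers the rest of $E_t$ or adds $\lfloor k/h\rfloor$ of its nodes. The final deficiency is therefore zero.

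We have $\gamma\le1$, so $1/\lambda_j\le2h$, and each sweep adds at most $\gamma k+3h$ nodes. The core and line 6 contribute at most $k$ nodes each. Using $1/\ln(1+\gamma)\le1/\gamma+1/2$, we obtain
$$|\Omega|\le2k+J(\gamma k+3h)\le k\ln h+O\big(k+(\gamma k+h/\gamma)\ln h\big).$$
Our choice of $\gamma$ gives the stated size. After sorting, the runtime is $O(n(J+1))=O(nL^2)$, and $L=O(\log\log n)$. ∎

We can also remove the parameter $k$. The result is a tree analogue of sorting by magnitude.

**Corollary 1.** *For every $x$ there is an ordering of the nodes, with parents before children, such that for every $k$ a prefix of length $O(kL)$ is universal for $x$ and $k$.*

*Proof:* List the outputs of Alg. 2 for $k'=1,2,4,\dots$, each in preorder and omitting repetitions. Use the whole tree once $k'\ge n$. For $k'\le2k$, the effective height is $O(h+\log(2k/k'))$. The outputs for these $k'$ have total size
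$$\sum_{k'\le 2k}O\big(k'(L+\log(2k/k'))\big)=O(kL),$$
and one of them has $k'\ge k$. ∎

### C. Arbitrary trees

**Theorem 2.** *On every rooted tree, every signal has a universal subtree with at most $k(\lfloor\log_2k\rfloor+1)$ nodes.*

*Proof:* Start with $\Omega=\emptyset$, and suppose that the current deficiency is $\Delta>0$. Take the first $t$ for which some $k$-subtree $S$ satisfies $|S\cap E_t|-|\Omega\cap E_t|\ge\lceil\Delta/2\rceil$, and add $S$ to $\Omega$.

At earlier indices, the shortfall was already at most $\lfloor\Delta/2\rfloor$. At all other indices, it falls by at least $\lceil\Delta/2\rceil$. Thus the new deficiency is at most $\lfloor\Delta/2\rfloor$, and $\lfloor\log_2k\rfloor+1$ rounds suffice. ∎

The same proof applies to any structured sparsity model with supports of size at most $k$: some union of $\lfloor\log_2k\rfloor+1$ allowed supports is universal.

## IV. Approximation in All $\ell_p$-Norms

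We return to perfect trees and allow a factor $1+\varepsilon$, where $0<\varepsilon\le1$. Put $\Lambda=\ln(e/\varepsilon)$.

**Theorem 3.** *In $O(n\log n)$ time one can find a subtree $\Omega$ of size $O(k\min\{L,\sqrt{L\Lambda}\})$ such that*
$$\|x-x_\Omega\|_p\le(1+\varepsilon)\|x-x_S\|_p$$
*for all $k$-subtrees $S$ and all $p\in[1,\infty]$.*

The two residuals share all entries outside $S\cup\Omega$. Since $e^{\varepsilon/2}\le1+\varepsilon$, it suffices to prove
$$\ln\|x_{S\setminus\Omega}\|_{1/v}\le\ln\|x_{\Omega\setminus S}\|_{1/v}+\varepsilon/2\qquad(0<v\le1).\tag{2}$$
The case $p=\infty$ follows by continuity.

Let $t$ be the first index such that $E_t$ and its ancestors include at least $14k$ nodes outside the core, and let $\tau$ be the $t$-th largest magnitude. If $t$ does not exist or $\tau=0$, then a subtree with at most $15k$ nodes contains every nonzero coefficient that was not discarded, and we return it. From now on, assume $\tau>0$.

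### A. One exponent

For one exponent, the relaxation bounds what a competitor can gain outside our subtree. The next lemma also bounds what the competitor must miss inside it, and this second bound holds for all exponents.

**Lemma 4.** *For $u\in(0,1]$, one can find in $O(nL)$ time a subtree $T_u$ with at most $30k$ nodes and an affine function $f_u$ with slope in $[\ln(2k/h),\ln(4k)]$ such that every $k$-subtree $S$ satisfies:*

*(a) $\ln\|x_{S\setminus T_u}\|_{1/u}\le f_u(u)$;*

*(b) $\ln\|x_{S\setminus T_u}\|_{1/v}\le f_u(v)+2Lu$ for $0<v\le u$;*

*(c) $\ln\|x_{T_u\setminus S}\|_{1/v}\ge f_u(v)+v$ for $0<v\le1$.*

*Proof:* Let $w_i=|x_i|^{1/u}$ and consider $\operatorname{Ext}(\Omega_0,w,\lambda)$. At $\lambda=\tau^{1/u}$ it contains only nodes of $E_{t-1}$ and their ancestors, so it has fewer than $14k$ nodes. For $\lambda<\tau^{1/u}/h$ it contains $E_t\setminus\Omega_0$, by Lemma 1(b) applied to root paths, so it has at least $14k$ nodes. Thus $O(L)$ halvings find a price $\lambda$ such that
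$$A=\operatorname{Ext}(\Omega_0,w,2\lambda),\qquad D=\operatorname{Ext}(\Omega_0,w,\lambda)$$
satisfy $|A|<14k\le|D|$.

Process $D$ from the bottom up. Each node $j$ distributes one unit of mass over the set $D_j$ of its descendants in $D$, itself included, where node $i$ has capacity $w_i/\lambda$. This is possible because $D_j$ has total capacity at least $|D_j|$ by Lemma 1(a), and has so far received only $|D_j|-1$ units.

Let $\mu_i$ be the total mass received by $i$. All of it comes from the root path of $i$. Hence
$$\mu_i\le y_i:=\min\{h,w_i/\lambda\},\qquad \mu(S)\le k\ \text{ for every $k$-subtree }S.$$
Since $\mu(D)=|D|$, averaging gives a window $W$ of $D$ with $14k$ nodes and $\mu(W)\ge14k$.

Let $y$ be a $\mu$-weighted median of the values $y_i$ on $W$. Each of the sets $\{i\in W:y_i\le y\}$ and $\{i\in W:y_i\ge y\}$ has mass at least $7k$. The first has mass at most $14ky$, so $1/2\le y\le h$. Define
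$$T_u=\Omega_0\cup A\cup\overline W,\qquad f_u(v)=u\ln(\lambda y)+v\ln(2k/y).$$
The bounds on size and slope follow.

For (a), Lemma 1(b) gives $w(S\setminus T_u)\le2\lambda k$, and $f_u(u)=u\ln(2\lambda k)$.

For (b), Lemma 1(b) gives $w_i\le2\lambda h$ for every $i\in S\setminus T_u$. So the norm is at most $k^v(2\lambda h)^u$. On the other hand,
$$e^{f_u(v)}=\lambda^uy^{u-v}(2k)^v\ge k^v(\lambda/2)^u .$$
The logarithm of the ratio is at most $u\ln(4h)\le2Lu$.

For (c), put $\theta=u/v$. Use the half of $W$ with $y_i\ge y$ if $\theta\ge1$, and the other half if $\theta<1$. On that half,
$$|x_i|^{1/v}\ge\lambda^\theta y_i^\theta\ge\lambda^\theta y^{\theta-1}\mu_i .$$
At least $6k$ of its mass lies outside $S$. Therefore
$$\|x_{T_u\setminus S}\|_{1/v}\ge(\lambda y)^u(6k/y)^v=3^ve^{f_u(v)}.\qquad∎$$

### B. Choosing the exponents

*Proof of Theorem 3:* If $\Lambda>L$, use Theorem 1. Otherwise apply Lemma 4 at every point of the grid
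$$u_0=\frac{\varepsilon}{4L},\qquad u_{i+1}=\min\Big\{1,\;u_i+\frac{u_i+\varepsilon/2}{L}\Big\},$$
which ends at $1$. Along the grid, $\ln(u+\varepsilon/2)$ increases by at most $2\Lambda$ in total. There are thus $O(L\Lambda)$ points, and the time after sorting is $O(nL^3)=O(n\log n)$.

Let $F$ be the maximum of the lines $f_u$ over the grid. For each grid point $u$, choose a grid point $u^*$ with $f_{u^*}(u)=F(u)$, and let $s(u)$ be the slope of $f_{u^*}$. Since $F$ is convex, $s$ is nondecreasing. Its range has length at most $\ln(2h)\le L$.

Call grid points $u<u'$ *close* if
$$(s(u')-s(u))(u'-u)\le u+\varepsilon/2 .$$
Consecutive grid points are close. Starting at $u_0$, jump repeatedly to the farthest close point until reaching $1$. Let $\Omega$ be the union of $T_u\cup T_{u^*}$ over all visited points $u$.

*Error.* For $v\le u_0$, parts (b) and (c) of Lemma 4 give (2). Now let $v\in[u,u']$ for a jump from $u$ to $u'$. We may assume $x_{S\setminus\Omega}\ne0$. The function $\psi(v)=\ln\|x_{S\setminus\Omega}\|_{1/v}$ is convex by Hölder's inequality. Lemma 4(a) gives
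$$\psi(u)\le F(u),\qquad\psi(u')\le F(u')\le F(u)+s(u')(u'-u).$$
By convexity and closeness,
$$\psi(v)\le F(u)+s(u')(v-u)\le f_{u^*}(v)+v+\varepsilon/2 .$$
Lemma 4(c) for $T_{u^*}$ now yields (2).

*Size.* Consider a jump from $u$ to $u'<1$, and let $u''$ be the grid point after $u'$. Put
$$\sigma=s(u'')-s(u),\qquad z=\ln\frac{u''+\varepsilon/2}{u+\varepsilon/2}.$$
Since $u$ and $u''$ are not close, $\sigma(e^z-1)>1$. So either $z\ge1$ or $2\sigma z\ge1$.

The intervals $[u,u'']$ of alternate jumps have disjoint interiors. Hence $\sum\sigma\le2L$ and $\sum z\le4\Lambda$. By the Cauchy–Schwarz inequality, the number of jumps is at most
$$1+\sum z+\sum\sqrt{2\sigma z}\le1+4\Lambda+4\sqrt{L\Lambda}=O(\sqrt{L\Lambda}).$$
Each visited point contributes at most $60k$ nodes. ∎

## V. Lower Bounds

The bounds in this section are unconditional: they limit which subtrees exist.

### A. Hard signals

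A signal supported on a subtree with exactly $k$ nodes forces $|\Omega|\ge k$ under every guarantee considered here. For perfect trees, we may therefore assume that $h$, and hence $k$, exceeds a large constant. Put
$$g=\lfloor h/2\rfloor,\qquad H_1=\lceil\log_dg\rceil,\qquad k'=k-H_0-H_1=k-O(\log k).$$

**Lemma 5.** *The perfect tree contains groups of nodes $G_1,\dots,G_g$, each lying in a $k$-subtree, such that $G_r$ consists of the lower endpoints of $\lfloor k'/(r+1)\rfloor$ downward paths with $r$ nodes each. All paths of all groups are pairwise disjoint.*

*Proof:* Assign to each $r$ its own node on level $H_1+1$. This node has $d^{H_0}>k/2$ descendants $H_0$ levels below it. Start the paths at the leftmost $m=\lfloor k'/(r+1)\rfloor$ of them. The paths end on level $H_0+H_1+r\le H$. Together with their ancestors, they have at most
$$rm+\sum_{i=1}^{H_0}\lceil m/d^i\rceil+H_1\le(r+1)m+H_0+H_1\le k$$
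nodes. ∎

When no loss is allowed, the $\ell_p$-norms can count coefficients above a threshold.

**Lemma 6.** *Let $B_1,\dots,B_N$ be disjoint node sets in any rooted tree. There is a signal $x$ such that, whenever $\|x-x_\Omega\|_p\le\|x-x_S\|_p$ for all $p\in[1,\infty)$, the set $\Omega$ has at least as many nodes as $S$ in $B_1\cup\dots\cup B_j$, for every $j$.*

*Proof:* Let $Q=3n$. Set $x_i=\exp(-Q^{2j-2N-1})$ on $B_j$, and $x_i=0$ outside the sets. For $p=Q^{2N-2j}$, every $x_i^p$ is within $1/Q$ of the indicator of $B_1\cup\dots\cup B_j$. So $\|x_\Omega\|_p^p$ and $\|x_S\|_p^p$ are within $1/3$ of the two integer counts. The hypothesis says that $\|x_\Omega\|_p^p\ge\|x_S\|_p^p$. ∎

### B. No loss in error

**Theorem 4.** *Suppose that a subtree $\Omega$ must satisfy $\|x-x_\Omega\|_p\le\|x-x_S\|_p$ for all $k$-subtrees $S$ and all $p\in[1,\infty)$.*

*(a) On every perfect tree, some signal forces $|\Omega|\ge k\ln h-O(k)$.*

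*(b) For every $k\ge2$, some tree and signal force $|\Omega|\ge k\log_2k-2k$.*

*Proof:* (a) Apply Lemma 6 to the sequence $G_g,G_{g-1},\dots,G_1$. For each $r$, the subtree $\Omega$ must contain at least $|G_r|$ entire paths with $r$ or more nodes. Summing over $r$ counts each path once per node. Hence
$$|\Omega|\ge\sum_{r=1}^g\Big\lfloor\frac{k'}{r+1}\Big\rfloor\ge k'\ln(h/4)-g=k\ln h-O(k).$$

(b) Attach $k-1$ paths with $k-1$ nodes each to a root. Let $B_j$ be the last $j$ nodes of path $j$, and apply Lemma 6. Each $B_j$ lies in a $k$-subtree, so $\Omega$ has at least $j$ nodes in $B_1\cup\dots\cup B_j$.

Let $j_1<\dots<j_N$ be the indices of the sets that $\Omega$ meets. The condition at $j=j_i-1$ gives $j_i\le1+j_1+\dots+j_{i-1}$, so $j_i\le2^{i-1}$. The condition at $j=k-1$ then gives $2^N\ge k$. Meeting $B_j$ takes at least $k-j$ nodes of path $j$. Therefore
$$|\Omega|\ge\sum_{i=1}^{\lceil\log_2k\rceil}(k-2^{i-1})\ge k\log_2k-2k.\qquad∎$$

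### C. Approximate guarantees

**Theorem 5.** *On every perfect tree, a subtree that competes with all $k$-subtrees needs, for some signal, at least a constant times*

*(a) $kL/\ln(2c)$ nodes to be within a factor $c\ge1$ in all symmetric norms;*

*(b) $k\min\{L,\sqrt{L\Lambda}\}$ nodes to be within a factor $1+\varepsilon$ in all $\ell_p$-norms;*

*(c) $k\sqrt L/\ln(2c)$ nodes to be within a factor $c\ge1$ in all $\ell_p$-norms with $1\le p\le3$.*

*Proof:* For an integer $R\ge2$, keep the $N=\lfloor\ln g/\ln R\rfloor$ groups $G_r$ with $r+1\in\{R,R^2,\dots,R^N\}$. If $N=0$ for the choices of $R$ below, the bound $|\Omega|\ge k$ suffices. Renumber the groups by increasing size $m_1,\dots,m_N$, so that $m_{j+1}\ge Rm_j$.

The paths of each group have at least $k'/4\ge k/8$ nodes in total. A subtree containing at least half of every group thus has at least $Nk/16$ nodes. We force this with a signal that equals $a_j$ on group $j$ and is zero elsewhere.

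(a) Let $R=\lceil37c^2\rceil$ and $a_j=m_j^{-1/2}$, with $a_{N+1}=0$. Consider the norm that sums the $m_j$ largest magnitudes. A $k$-subtree containing group $j$ has error at most
$$\sum_{i<j}\sqrt{m_i}+m_ja_{j+1}\le3\sqrt{m_j/R}<\frac{\sqrt{m_j}}{2c}.$$
A subtree missing half of group $j$ has error at least $\sqrt{m_j}/2$.

(b) Let $\delta=\min\{1,\sqrt{\Lambda/L}\}$ and $R=\lceil e^{15/\delta}\rceil$. Then $N+1=\Theta(L\delta)$ and $N\delta\le\Lambda$. Put $v_j=e^{-\delta(N-j)}$ for $0\le j\le N$.

The logarithm of the $\ell_{1/v}$-norm of group $j$ is $\varphi_j(v)=\ln a_j+v\ln m_j$. Choose the $a_j$ so that $\varphi_j$ and $\varphi_{j+1}$ cross at $v_j$, that is,
$$\varphi_{j+1}(v)-\varphi_j(v)=(v-v_j)\ln(m_{j+1}/m_j).\tag{3}$$
Fix $j$, and let $v=(v_{j-1}+v_j)/2$ and $p=1/v$. Every crossing point is at distance at least $v\tanh(\delta/2)\ge v\delta/3$ from $v$. Summing (3) and multiplying by $p$ gives
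$$m_ia_i^p\le e^{-5|i-j|}\,m_ja_j^p\qquad\text{for all }i.$$
So a $k$-subtree containing group $j$ has $p$-th power error at most $m_ja_j^p/64$. Since $p\le e^\Lambda=e/\varepsilon$, we have $(1+\varepsilon)^p\le e^e<16$. Hence $\Omega$ misses at most a quarter of group $j$.

(c) Repeat (b) with $\Lambda=1$ and $R=\lceil e^{(15+9\ln c)/\delta}\rceil$. All exponents used satisfy $p\le e<3$. The bound on the competitor's $p$-th power error gains a factor $c^{-3}$, which offsets the permitted factor $c^p$. ∎

Part (c) shows that the dependence on $p$ in [1] is unavoidable. No constant increase in sparsity and error makes one support valid for all $p$, even for $1\le p\le3$.
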